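# A SHORT PROOF OF FREUND'S THEOREM ON THE HOMOGENEOUS SELF-DUAL MODEL

Claude

*Autonomous unpublished manuscript*

**Abstract**

For conic optimization over a regular cone in finite dimensions, Freund computed two measures of the $\varepsilon$-optimal solutions of the homogeneous self-dual (HSD) model: their largest size, and their largest distance to the boundary of the cone. In the norms induced by the starting point, both depend only on $\varepsilon$ and the initial complementarity gap. We derive this theorem from one bilinear identity and one separating hyperplane. The key step is to absorb a prescribed objective value into the skew-symmetric matrix of the model as a positive semidefinite term of rank at most one. This replaces the self-duality of the model, conic strong duality, and the case analysis of unbounded feasible regions used in the original proof. The argument also gives the distance measure for every $\varepsilon\ge 0$.

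**AMS Subject Classification:** 90C25, 90C46, 90C51

**Keywords:** Conic Optimization, Self-Dual Embedding, Level Sets, Separating Hyperplane

## 1 Preliminaries

Let $A\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$ and $c\in\mathbb R^n$ be the data of the primal-dual pair

$$P:\ \min\{c^Tx : Ax=b,\ x\in C\},\qquad D:\ \max\{b^Ty : A^Ty+z=c,\ z\in C^*\},$$

where $C^*:=\{z: z^Tx\ge 0\text{ for all }x\in C\}$. As in [4], the only hypothesis concerns the cone.

**Assumption A:** The cone $C\subset\mathbb R^n$ is regular, meaning closed, convex and pointed, with nonempty interior.

In particular, $A$ may have any rank, and $P$ and $D$ may be infeasible.

Fix a starting point with $x^0\in\operatorname{int}C$, $z^0\in\operatorname{int}C^*$, $y^0\in\mathbb R^m$ and $\tau^0,\kappa^0,\theta^0>0$. Its complementarity gap is

$$\mu:=(x^0)^Tz^0+\tau^0\kappa^0>0 .$$

The HSD model of Ye, Todd and Mizuno [9] (see [5] for general cones) is

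$$
\begin{array}{rll}
H:\quad \min & \bar\alpha\theta\\
\text{s.t.} & Ax-b\tau+\bar b\theta&=0\\
& -A^Ty+c\tau+\bar c\theta&=z\\
& b^Ty-c^Tx+\bar g\theta&=\kappa\\
& \bar b^Ty+\bar c^Tx+\bar g\tau&=\bar\alpha\\
& x\in C,\ z\in C^*,\ \tau\ge0,\ \kappa\ge0,
\end{array}
$$

with $y$ and $\theta$ free, and

$$
\bar b=\frac{b\tau^0-Ax^0}{\theta^0},\quad
\bar c=\frac{A^Ty^0+z^0-c\tau^0}{\theta^0},\quad
\bar g=\frac{c^Tx^0-b^Ty^0+\kappa^0}{\theta^0},\quad
\bar\alpha=\frac{\mu}{\theta^0}. \tag{1}
$$

We list the cone variables of a feasible solution in two orders:

$$
\begin{aligned}
v&:=(x,z,\tau,\kappa)\in K:=C\times C^*\times\mathbb R_+\times\mathbb R_+,\\
w&:=(z,x,\kappa,\tau)\in K^*=C^*\times C\times\mathbb R_+\times\mathbb R_+ .
\end{aligned}
$$

The vector $w^0:=(z^0,x^0,\kappa^0,\tau^0)\in\operatorname{int}K^*$ induces the norms

$$
\begin{aligned}
\|v\|&:=\min\{(w^0)^T(v^1+v^2): v^1-v^2=v,\ \ v^1,v^2\in K\},\\
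\|w\|_*&:=\min\{\alpha:\ \alpha w^0+w\in K^*,\ \ \alpha w^0-w\in K^*\}.
\end{aligned}\tag{2}
$$

Write $\operatorname{dist}_*$ for distance in the second norm. For $\varepsilon\ge0$, Freund's measures are

$$
R^H_\varepsilon:=\max\|v\|,\qquad r^H_\varepsilon:=\max\operatorname{dist}_*(w,\partial K^*),
$$

where both maxima range over the feasible solutions of $H$ with $\bar\alpha\theta\le\varepsilon$. These are the $\varepsilon$-optimal solutions, since the optimal value will turn out to be $0$. The main theorem of [4], Theorem 3.1 there, states that

$$R^H_\varepsilon=\mu+\varepsilon\quad(\varepsilon\ge0),\qquad r^H_\varepsilon=\varepsilon/\mu\quad(0\le\varepsilon\le\mu).$$

The difficulty in this theorem is to show that every nonnegative number is the objective value of a feasible solution. In [4], small and large values are reached by different routes. Attainment of $0$ is quoted from the theory of the embedding, and rests on self-duality and strong duality. Large values come from a recession direction, in two cases according to whether the primal or the dual feasible region is unbounded. That one of them is unbounded is a conic form of Clark's theorem [2], whose proof is left to the reader. Self-duality then converts duality gaps into objective values. We know of no other proof of the theorem.

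Here all values, including $0$, are reached by a single argument. It uses two textbook facts:

- $U^{**}=U$ for every closed convex cone $U$ [7, Theorem 14.1].
- If a linear subspace $L$ of $\mathbb R^N$ misses a nonempty, relatively open convex set $G$, then some linear functional vanishes on $L$ and is positive on $G$ [7, Theorem 11.2].

Several ingredients are borrowed. Using semidefiniteness to rule out a transposed system is a classical device, familiar from Tucker's theorem on skew-symmetric matrices [8] and from linear complementarity [3]. Choudhury and Sivakumar [1] give an analogue of Tucker's theorem for matrices whose symmetric part has rank one. Our block notation follows [6]. Proposition 2.1 is due to Freund [4], as is the use of an optimal solution to bound $r^H_\varepsilon$ from both sides. The contribution of this note is the rank-one homogenization in the proof of Proposition 3.1.

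Section 2 evaluates the norms on the cones. Section 3 proves the theorem, and Section 4 compares the two proofs.

## 2 The Norms Induced by the Starting Point

The following statement combines Propositions 2.1 and 2.2 of [4]. We read part (ii) off the shape of the ball, which avoids the supporting-hyperplane argument given there.

**Proposition 2.1** *Let $v\in K$, $w\in K^*$ and $r\ge0$. Then*

*(i) $\|v\|=(w^0)^Tv$;*

*(ii) $\operatorname{dist}_*(w,\partial K^*)\ge r$ if and only if $w-rw^0\in K^*$.*

**Proof:** (i) A decomposition in (2) costs $(w^0)^Tv+2(w^0)^Tv^2$, which is smallest for $v^2=0$.

(ii) The distance is at least $r$ exactly when $K^*$ contains the closed ball of radius $r$ about $w$. By (2), this ball contains $w-rw^0$ and is contained in $w-rw^0+K^*$. So it lies in $K^*$ exactly when $w-rw^0$ does. ∎

## 3 Behavior of the HSD Model at Every Objective Value

Let $\delta:=\bar\alpha\theta$ denote the objective value, and set

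$$
u:=\begin{pmatrix}y\\x\\\tau\end{pmatrix},\quad
s:=\begin{pmatrix}0\\z\\\kappa\end{pmatrix},\quad
a:=\frac1{\bar\alpha}\begin{pmatrix}\bar b\\\bar c\\\bar g\end{pmatrix},\quad
Q:=\begin{pmatrix}0&A&-b\\-A^T&0&c\\b^T&-c^T&0\end{pmatrix}=-Q^T .
$$

With $U:=\mathbb R^m\times C\times\mathbb R_+$, so that $U^*=\{0\}\times C^*\times\mathbb R_+$, the constraints of $H$ become

$$s=Qu+\delta a,\qquad a^Tu=1,\qquad u\in U,\quad s\in U^*. \tag{3}$$

The definitions (1) say that $s^0=Qu^0+\mu a$. Taking the inner product with $u^0$ gives $\mu=\mu\,a^Tu^0$, so $a^Tu^0=1$. Thus the starting point is feasible, with objective value $\mu$.

For any two feasible solutions, the second marked by primes, (3) and the skew-symmetry of $Q$ give

$$w^Tv'=s^Tu'+u^Ts'=\delta+\delta'. \tag{4}$$

This is the usual gap identity for $H$; compare [9] and equations (10) and (11) of [4]. We need one more fact, which we prove after the theorem.

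**Proposition 3.1** *Every $\delta\ge0$ is the objective value of some feasible solution of $H$.*

Pairing a feasible solution with itself in (4) gives $2\delta=w^Tv\ge0$. The optimal value of $H$ is therefore $0$, as announced.

**Theorem 3.1** *Under Assumption A and in the norms (2), for every $\varepsilon\ge0$ both maxima are attained, and*

$$R^H_\varepsilon=\mu+\varepsilon,\qquad r^H_\varepsilon=\min\{\varepsilon/\mu,\,1\}.$$

**Proof:** Consider a feasible solution with objective value $\delta\le\varepsilon$. By Proposition 2.1(i) and (4),

$$\|v\|=(w^0)^Tv=\mu+\delta .$$

The value $\delta=\varepsilon$ occurs by Proposition 3.1, which proves the first formula.

Now let $r:=\operatorname{dist}_*(w,\partial K^*)$ and $\lambda:=\min\{\varepsilon/\mu,1\}$. For any $\delta'\ge0$, take a feasible solution with objective value $\delta'$. By Proposition 2.1(ii) and (4),

$$0\le(w-rw^0)^Tv'=\delta+\delta'-r(\mu+\delta').$$

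Hence $r\le(\varepsilon+\delta')/(\mu+\delta')$. Taking $\delta'=0$ and letting $\delta'\to\infty$ shows that $r\le\lambda$.

To attain this bound, take $\lambda$ times the starting point plus $1-\lambda$ times a feasible solution with objective value $0$. The result is feasible, has objective value $\lambda\mu\le\varepsilon$, and satisfies $w-\lambda w^0\in K^*$. By Proposition 2.1(ii), its distance to $\partial K^*$ is at least $\lambda$. ∎

It remains to prove Proposition 3.1. When $a^Tu=1$, the equation $s=Qu+\delta a$ can be written as $s=(Q+\delta aa^T)u$. We solve this homogeneous equation first and normalize afterwards.

**Proof of Proposition 3.1:** Put $M:=Q+\delta aa^T$, and consider two sets of pairs $(p,q)$:

$$
\begin{aligned}
L&:=\{(p,-M^Tp):p\in\mathbb R^{m+n+1}\},\\
G&:=\{((y,x,\tau),(0,z,\kappa)):\ y\in\mathbb R^m,\ (x,z,\tau,\kappa)\in\operatorname{int}K\}.
\end{aligned}
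$$

The first is a subspace, and the second is the relative interior of $U\times U^*$. They are disjoint, because $p^Tq=-\delta(a^Tp)^2\le0$ on $L$, whereas $p^Tq=x^Tz+\tau\kappa>0$ on $G$. So there are vectors $s$ and $u$ for which the functional

$$(p,q)\mapsto s^Tp+u^Tq$$

vanishes on $L$ and is positive on $G$.

Vanishing on $L$ means that $s=Mu$. By continuity the functional is nonnegative on $U\times U^*$, so $s\in U^*$ and $u\in U^{**}=U$. Its value at $(u^0,s^0)\in G$ is

$$0<(u^0)^T(Q+\delta aa^T)u+u^T(Qu^0+\mu a)=(\delta+\mu)\,a^Tu .$$

We may therefore multiply $(u,s)$ by a positive scalar so that $a^Tu=1$. Then $s=Mu=Qu+\delta a$, and (3) holds. ∎

**Remark 3.1 Strong Duality as a Consequence.** Suppose $P$ and $D$ are strictly feasible. Start from strictly feasible $x^0$ and $(y^0,z^0)$, with $\tau^0=\kappa^0=\theta^0=1$. Then $\bar b=0$, $\bar c=0$ and $\bar g=\bar\alpha$, so the last equation of $H$ forces $\tau=1$. A feasible solution with $\delta=0$ thus provides feasible solutions of $P$ and $D$ with

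$$0\le x^Tz=c^Tx-b^Ty=-\kappa\le0 .$$

This is strong duality with attainment for a strictly feasible pair, which [4] takes as an input. In particular, any proof of Freund's theorem, even for $\varepsilon=0$ alone, establishes this duality theorem as well.

## 4 Conclusions and Open Questions

Theorem 3.1 contains Freund's theorem under the same hypotheses, and adds that $r^H_\varepsilon=1$ for $\varepsilon>\mu$. The table shows what each proof needs.

| Step | Proof in [4] | Present proof |
|---|---|---|
| The value $0$ is attained | Quoted; rests on self-duality of $H$ and strong duality | Separation of $L$ from $G$ |
| Every positive value is attained | Strong duality, a Clark-type theorem, recession directions in two cases, and self-duality | The same separation |
| Inner products of solutions | A summation of the constraints, and the gap formula for $H$ and its dual | Identity (4) |
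| Distance to the boundary | A supporting hyperplane for one implication, contradiction for the other | Shape of the ball in (2) |

The present proof never forms the dual of $H$ and quotes no result about conic programs.

We have not treated the stopping-rule analysis in Section 4 of [4]. Freund asks there, in his conclusions, which measures govern termination when $P$ or $D$ is infeasible. Theorem 3.1 holds for such instances, but it does not answer that question.
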